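# Excess risk thresholds for non-squared loss functions in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract**: A denoiser with small excess squared error at every noise level yields an accurate generative model. Diffusion models are also trained with absolute error and other loss functions, for which no comparable guarantee has been available. We show that for the usual alternatives none exists, even if the sampler may correct for the loss in an arbitrary way. For absolute error and quantized data in dimension $d$, we determine the required accuracy up to a logarithm in the exponent: excess risk $\exp(-C\sqrt d\log d)$ suffices, and $\exp(-c\sqrt d)$ does not. No inverse polynomial excess risk suffices for the Huber, Charbonnier and log-cosh losses, for $\ell_p$ losses with $p$ not an even integer, or for squared error after a non-rational analytic transformation. For arbitrary data, we also construct an operator that converts an approximate posterior median into an approximate posterior mean. Its error per coordinate is dimension free and decays as a power of the logarithm of the inverse excess risk. A logarithmic rate is unavoidable.

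**Keywords**: absolute error; denoising; diffusion model; excess risk; posterior median.

## 1. Introduction

Diffusion models learn a distribution by learning to remove Gaussian noise from its samples ([1], [2]). Their theory rests on a property of squared error: the excess risk of the denoiser controls the error of the generated distribution, even for multimodal data ([3], [4]).

Practice often departs from squared error. Absolute error has been used in speech synthesis [5], and smooth robust losses have been proposed for corrupted data [6]. In image-to-image tasks, absolute error has been observed to reduce sample diversity [7].

These losses do not target the posterior mean, so the usual sampler is biased. This alone does not make them inadequate. A denoiser is a whole function of its input and of the noise level, and another sampler might use that function to undo the bias. The question is whether small excess risk retains the information needed for sampling. To our knowledge, this has remained open for all the losses above.

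We call the largest excess risk that still permits accurate sampling the *tolerance* of a loss. Squared error has a tolerance bounded away from zero in all dimensions. Our results are the following.

a. Absolute error: The tolerance is $\exp(-d^{1/2+o(1)})$ for quantized data and $\exp(-d^{\Theta(1)})$ for general bounded data (Theorem 1).

b. Other loss functions: For two broad classes, the tolerance decays faster than every power of $d$ (Theorem 2).

c. From medians to means: Excess absolute error controls the squared error of an explicitly corrected denoiser, with no assumption on the data (Theorem 3).

Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 states the theorems and checks their conditions for specific losses. Section 5 works out two examples. Sections 6 and 7 give limitations and conclusions. The proofs are in Appendix B.

## 2. Literature review

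Under regularity conditions, the losses minimized by the mean are the Bregman losses ([8], [9]), and these are the losses used in generator matching [10]. Absolute error is minimized by a median, and $(g(z)-g(x))^2$ by $g^{-1}(\mathbb E g(X))$ [11]. These facts concern one posterior distribution at a time. They do not say what can be recovered from an entire denoiser.

The closest work on that question concerns linear denoisers. A linear posterior median or quantile forces a Gaussian prior ([12], [13], [14]). At a single noise level this fails for $\ell_p$ losses with $p>2$ [14]. Barnes and Dytso [15] prove stability near a linear median in one dimension, assuming a bounded density and Gaussian decay of the deviation from linearity. Theorem 3 is a stability statement around every prior, and it assumes only small excess risk.

The score at a single noise level can be insensitive to mixture weights [16]. With squared error, using many noise levels removes this difficulty ([3], [17]). We show that with other losses it can persist at all noise levels simultaneously.

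Several of our tools are borrowed. Differentiating the median equation to obtain a positive integral equation is the method of [12] and [13] in the linear case. Our impossibility proofs use two-point moment matching [18]. We also use Doeblin's subtraction argument, monotone rearrangement [19], the I-MMSE identity [20] and the Łojasiewicz inequality [21].

## 3. Notation and theory of denoising loss functions

General notation is collected in Appendix A.

### 3.1 Denoisers and excess risk

Let $X\sim P$ take values in $\mathbb R^d$, and let $Y=X+\sigma Z$ with $Z$ an independent standard Gaussian vector. A scalar loss $S(z,x)$ is summed over coordinates. The *regret* of a prediction $z$ under a law $\nu$ is

$$e(z;\nu)=\int\sum_i S(z_i,x_i)\,d\nu-\inf_{z'}\int\sum_i S(z_i',x_i)\,d\nu .$$

A *denoiser* is a measurable map $(\sigma,y)\mapsto f_\sigma(y)$. Its excess risk at level $\sigma$ is

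$$\mathcal E_\sigma(f;P)=\mathbb E\,e\big(f_\sigma(Y);\operatorname{law}(X\mid Y)\big).$$

Put $t=\sigma^{-2}$ and $\theta=tY$. In these coordinates the posterior is

$$P_{t,\theta}(dx)\propto e^{\langle\theta,x\rangle-t|x|^2/2}P(dx).\tag{3.1}$$

### 3.2 The diffusion sampler

Fix a terminal noise level $\sigma_0>0$. Write $T=\sigma_0^{-2}$ and $\bar P=P*N(0,\sigma_0^2I)$. Given a bounded measurable drift $v_t$, the sampler solves $d\hat\theta_t=v_t(\hat\theta_t)\,dt+dW_t$ weakly from $\hat\theta_0=0$, where $W$ is Brownian motion. It outputs $\hat\theta_T/T$, with law $\hat P$.

The process $\theta_t=tX+W_t$ solves an equation of this form with drift $\mathbb E[X\mid\theta_t]$ [22]. For compactly supported $P$, Girsanov's theorem gives, as in [3] and [4],

$$\mathrm{KL}(\bar P\,\|\,\hat P)\le\frac12\int_0^T\mathbb E\big|v_t(\theta_t)-\mathbb E[X\mid\theta_t]\big|^2dt.\tag{3.2}$$

### 3.3 Tolerance

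**Definition 1**: Let $\mathcal X\subset\mathbb R$ be compact. A number $\varepsilon$ is *sufficient* if there is a map $f\mapsto\hat P(f)$ such that

$$\sup_{\sigma>0}\mathcal E_\sigma(f;P)\le\varepsilon\quad\Longrightarrow\quad \mathrm{TV}(\hat P(f),\bar P)\le 1/4$$

for every $P$ on $\mathcal X^d$ and every denoiser $f$. The *tolerance* $\operatorname{tol}_S(\mathcal X,d)$ is the supremum of the sufficient $\varepsilon\ge0$, or zero if there are none.■

The map may use all of $f$ and unlimited computation. An upper bound on the tolerance therefore applies to every sampler that sees the data only through the denoiser.

**Example 1**: For squared error, $\mathcal E_\sigma(f;P)=\mathbb E|f_\sigma(Y)-\mathbb E[X\mid Y]|^2$. Project $f$ onto a cube containing $\mathcal X^d$ and use it as the drift. By (3.2) and Pinsker's inequality, the tolerance is at least $\sigma_0^2/4$.■

## 4. Tolerance of non-squared loss functions

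### 4.1 Main results

The first theorem treats absolute error. Its part (b) covers digital images and audio, whose coordinates lie on a fixed grid.

**Theorem 1**: Let $S(z,x)=|z-x|$, and let $\mathcal X\subseteq[-1,1]$ be compact with at least two points. There are $c,C>0$, depending on $\mathcal X$ and $\sigma_0$, such that for all large $d$:

a. $\operatorname{tol}_S(\mathcal X,d)\le\exp(-c\sqrt d)$.

b. If $\mathcal X$ is a finite set of rational numbers, then $\operatorname{tol}_S(\mathcal X,d)\ge\exp(-C\sqrt d\log d)$.

c. In all cases, $\operatorname{tol}_S(\mathcal X,d)\ge\exp(-d^C)$.■

The obstruction in (a) comes from a separation of scales. Two product laws with different means can be told apart from the whole vector $Y$ when $\sigma^2\ll d$. An individual coordinate is barely affected by conditioning when $\sigma^2\gg1$. If the two laws have the same median, a denoiser can use that common value for $\sigma^2\ge\sqrt d$, and infer the law from its input for $\sigma^2<\sqrt d$. It never needs to record which law is the true one.

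Smoothing the loss does not restore a polynomial guarantee.

**Theorem 2**: In each of the following cases, $\operatorname{tol}_S(\mathcal X,d)=O(d^{-k})$ for every $k$.

a. $\mathcal X=[-1,1]$ and $S(z,x)=\rho(x-z)$. Here $\rho$ is convex, uniquely minimized at $0$, and infinitely differentiable outside a finite set $\mathcal N$. On $\mathcal X\setminus\mathcal N$, the function $\psi=\rho'$ has $\psi'\not\equiv0$ and satisfies no identity

$$\sum_{l=0}^n p_l(x)\psi^{(l)}(x)=p(x)\tag{4.1}$$

with polynomials $p_l$ and a nonzero polynomial $p$.

b. $\mathcal X$ is a nondegenerate compact interval and $S(z,x)=(g(z)-g(x))^2$. Here $g$ is strictly monotone, real analytic and not a rational function, and predictions lie in its domain.■

The positive parts of Theorem 1 rest on the following conversion.

**Theorem 3**: Let $S(z,x)=|z-x|$. There are absolute constants $C,\gamma>0$ and, for each $0<\varepsilon<\sigma$, an explicit operator $\mathcal T$ with the following property. For every $d$, every law $P$ on $\mathbb R^d$ and every $f$ with $\mathcal E_\sigma(f;P)\le\varepsilon$,

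$$\mathbb E\big|(\mathcal Tf_\sigma)_i(Y)-\mathbb E[X_i\mid Y]\big|^2\le C\sigma^2\big(\log(\sigma/\varepsilon)\big)^{-\gamma},\qquad i=1,\dots,d.\tag{4.2}$$

The operator does not depend on $P$. The value $(\mathcal Tf_\sigma)_i(y)$ uses only the $i$th output of $f_\sigma$ on the line $y+\mathbb R\mathbf e_i$.■

### 4.2 Applications to specific classes of loss functions

*4.2.1 Power and Charbonnier losses.* If $\psi'/\psi$ is rational, the left side of (4.1) is a rational multiple of $\psi$. The identity is then impossible unless $\psi$ is rational. This covers $\rho(x)=|x|^p$ for $p>1$ not an even integer, and $\rho(x)=\sqrt{x^2+\delta^2}$ for $\delta>0$.

*4.2.2 Huber and log-cosh losses.* For the Huber loss with threshold $0<\delta<1$, identity (4.1) reads $\delta p_0=p$ for $x>\delta$ and $-\delta p_0=p$ for $x<-\delta$. Hence $p=0$. For $\psi=\tanh$, the identity extends analytically to $\mathbb R$. Its left side is $\pm p_0(x)+o(1)$ as $x\to\pm\infty$, so again $p=0$.

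*4.2.3 Transformed squared error.* Theorem 2(b) covers exponential and logistic transformations. On positive data it also covers logarithms and non-integer powers, such as gamma correction.

## 5. Applications

### 5.1 Mode collapse with an exact denoiser

Fix $\lambda\in(0,1)$ and let

$$P=\lambda\,\delta_0+(1-\lambda)\operatorname{Bernoulli}(1/4)^{\otimes d}.$$

Run the sampler of Section 3.2 with the exact coordinatewise posterior median as its drift. We claim that the output is within $\exp(-c\sqrt d)$ of $N(0,\sigma_0^2I)$ in total variation for large $d$. Thus the second component disappears, even if it carries 99% of the mass.

Consider a driftless path $W$, and put $t_1=d^{-1/2}$. With probability at least $1-de^{-\sqrt d/2}$, all its coordinates stay below $1$ until time $t_1$. The posterior odds of $X_i=1$ are then at most $e/3<1$, so every median is zero.

Let $\Lambda_t$ be the likelihood ratio of the second component to the first. It is a nonnegative martingale along $W$. Testing the coordinate average at time $t_1$, as in (B.1) below, gives $\mathbb E\min(1,\Lambda_{t_1})\le e^{-c\sqrt d}$. By the maximal inequality, $\Lambda_t<\lambda$ for all $t\ge t_1$, except with probability $\lambda^{-1}e^{-c\sqrt d}$. Every median is then zero after $t_1$ as well.

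On these events the drift vanishes along the entire path, so the Girsanov density equals one. This proves the claim.

### 5.2 Necessity of a logarithmic rate

Take $d=\sigma=1$, $0<s\le1/2$, $P_0=\delta_0$ and $P_1=\frac34\delta_0+\frac14\delta_s$. The posterior median under $P_1$ is zero whenever $y\le1/s$. Hence $f\equiv0$ has excess absolute error at most $\varepsilon=\exp(-1/(8s^2))$ under both laws.

On $|y|\le1$, the two posterior means differ by at least $cs$, and both densities of $Y$ are bounded below. Any estimate built from $f$ therefore has mean squared error at least $c/\log(1/\varepsilon)$ under one of the laws. No operator can satisfy (4.2) with $\gamma>1$.

## 6. Discussion and future outlook

Section 5.1 gives one mechanism for the loss of diversity reported in [7]. Theorems 1 and 2 show that, in the worst case, redesigning the sampler cannot repair such a loss at polynomial accuracy. These statements are asymptotic, and their constants may be large. The sampler in Theorem 1(b) is not claimed to be efficient.

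Two quantitative gaps remain for absolute error: the factor $\log d$ for quantized data, and the exact power of $d$ for general bounded data.

We also do not classify all losses. Even powers above two, rational transformations and losses that couple coordinates are outside Theorem 2. Our method does need some algebraic exclusion. For $g(x)=1/x$ on positive data, $u_i=\mathbb E[1/X_i\mid Y=y]$ gives the local formula $\mathbb E[X_i\mid Y=y]=(1-\sigma^2\partial_iu_i)/u_i$.

## 7. Conclusions

The polynomial guarantees of diffusion models do not extend to the common coordinatewise alternatives to squared error, whatever sampler is used. Absolute error does control the posterior mean under every prior, but only at a logarithmic rate. For quantized data, the accuracy it requires for sampling is $\exp(-d^{1/2+o(1)})$.

## Appendix A Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $x_+=\max(x,0)$. The projection of $x$ onto $[-r,r]$ is $\operatorname{clip}_r(x)$.

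Positive constants $c,C$ may change between occurrences. They are absolute in Sections B.2 and B.3. Elsewhere they may depend on $S$, $\mathcal X$, $\sigma_0$ and $k$, but never on $d$.

## Appendix B Proofs

### B.1 Upper bounds on the tolerance

Call two laws $\alpha^0,\alpha^1$ on $\mathcal X^D$ *twins of order $k$* if their means differ and there is a continuous prediction $z(t,\theta)$ such that, near $(0,0)$,

$$e\big(z(t,\theta);\alpha^b_{t,\theta}\big)\le C(t+|\theta|)^k,\qquad b=0,1.$$

**Lemma 1**: If twins of order $k$ exist, the tolerance is $O(d^{1-k/4})$. If both regrets vanish near $(0,0)$, it is at most $e^{-c\sqrt d}$ for large $d$.

**Proof**: Let $P^b$ consist of $\lfloor d/D\rfloor$ independent blocks with law $\alpha^b$, with any remaining coordinates constant. Choose a block coordinate whose means differ, and average its noisy observations over the blocks. This average is sub-Gaussian with variance parameter $C(1+\sigma^2)/d$. Thresholding it identifies $b$ with error probability at most

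$$\exp\big(-cd/(1+\sigma^2)\big).\tag{B.1}$$

For $\sigma^2<\sqrt d$, let $f$ run this test and apply the Bayes denoiser of the selected law. Its excess risk under either law is at most $Cde^{-c\sqrt d}$.

For $\sigma^2\ge\sqrt d$, let $f$ apply $z(t,\theta)$ to each block, with a fixed value outside a small neighbourhood of $(0,0)$. It predicts the constant coordinates exactly. Regrets in a block are bounded, so the bound $C(t+|\theta|)^k$ holds everywhere. Since $\theta=tX+\sqrt tZ$ and $t\le d^{-1/2}$, the excess risk is at most $Cdt^{k/2}\le Cd^{1-k/4}$. If the regrets vanish in the neighbourhood, it is at most $Cde^{-c/t}\le Cde^{-c\sqrt d}$.

The same $f$ serves both laws. By (B.1) at $\sigma_0$, we have $\mathrm{TV}(\bar P^0,\bar P^1)>1/2$ for large $d$. No $\hat P(f)$ is within $1/4$ of both.■

**Proof of Theorem 1(a)**: Choose two points of $\mathcal X$, and give the first one mass $3/4$ under $\alpha^0$ and $2/3$ under $\alpha^1$. It is the median of both posteriors near $(0,0)$. Apply Lemma 1.■

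**Proof of Theorem 2(a)**: We construct twins of order $k$ with $D=1$. Let $\mathcal W$ be the span of $x^j\psi^{(l)}(x)$ for $j\le2k$ and $l\le k$.

Choose a finite $F\subset\mathcal X\setminus\mathcal N$ such that restriction to $F$ is injective on $\mathcal W+\operatorname{span}\{1,x\}$. Enlarge $F$ to contain points of both signs and a point where $\psi'>0$. There is then a probability $\alpha^0$ with full support on $F$ and $\int\psi\,d\alpha^0=0$.

Since $\int\psi'd\alpha^0>0$, the implicit function theorem gives a smooth $z(t,\theta)$ with $z(0,0)=0$ and

$$\int\psi\big(x-z(t,\theta)\big)e^{\theta x-tx^2/2}\,d\alpha^0=0.\tag{B.2}$$

This prediction is optimal under $\alpha^0_{t,\theta}$. Every Taylor coefficient of the integrand at $(0,0)$, through order $k$, belongs to $\mathcal W$.

Because (4.1) is excluded, $x\notin\mathcal W+\operatorname{span}\{1\}$. Hence some signed measure $\chi$ on $F$ annihilates $\mathcal W$ and the constants, while $\int x\,d\chi=1$. For small $s>0$, the measure $\alpha^1=\alpha^0+s\chi$ is a probability with a different mean.

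With $\alpha^1$ in place of $\alpha^0$, the integral in (B.2) is $O((t+|\theta|)^{k+1})$. Up to sign and normalization, it is the derivative of the expected loss at $z(t,\theta)$. That loss is convex and has a minimizer in $[-1,1]$, so the regret has the same bound. Apply Lemma 1 with $k$ arbitrarily large.■

**Lemma 2**: Let $G$ be real analytic near $0$ and not rational. Near the origin of the plane $w_1+w_2+w_3=0$, the functions $1,G(w_1),G(w_2),G(w_3)$ are linearly independent over the rational functions.

**Proof**: Any two of the $G(w_i)$ are independent together with $1$. Otherwise, fixing one variable at a generic value would make $G$ rational. A relation must therefore have the form

$$G(w_3)=r_0+r_1G(w_1)+r_2G(w_2),\qquad r_1r_2\ne0,$$

with $r_j$ rational in $(w_1,w_2)$.

Apply $\partial=\partial_1-\partial_2$, which annihilates the left side. Fixing a generic $w_2$ gives $G'=aG+b$ with $a,b$ rational. Substitute this into the differentiated relation. Independence of $1,G(w_1),G(w_2)$ gives $\partial r_1+a(w_1)r_1=0$.

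Restricting $r_1$ to a generic line $w_1+w_2=\text{const}$ yields a nonzero rational $H$ with $H'=-aH$. Thus $(HG)'=Hb$, and

$$HG=\text{rational}+\sum_jc_j\log(w-a_j)$$

with distinct complex $a_j$. Since $G$ is not rational, we may assume $c_1\ne0$.

Fix a generic $w_2$. Continue the original relation in $w_1$ along a loop that winds once around $a_1$ and around none of the other points $a_j$ or $-w_2-a_j$. Only $G(w_1)$ changes, by $2\pi ic_1/H(w_1)$. Hence $r_1=0$, a contradiction.■

**Proof of Theorem 2(b)**: We take $D=3$. Fix an interior point $a$ of $\mathcal X$ and put $G(w)=g(a+w)$. Let $\varphi$ range over the monomials in $(w_1,w_2)$ of degree at most $2k$.

By Lemma 2, the functions $\varphi$ and $\varphi\,G(w_i)$ are linearly independent on some finite set $F$ near the origin of the plane. Let $\pi_0$ be uniform on $F$. Full row rank persists under small perturbations. Hence, for small $s>0$, there is a probability $\pi_s$ on $F$, close to $\pi_0$, with

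$$\int\varphi\,d\pi_s=\int\varphi\,d\pi_0,\qquad\int\varphi\,G(w_i+s)\,d\pi_s=\int\varphi\,G(w_i)\,d\pi_0$$

for all $\varphi$ and $i$.

Let $\alpha^0$ be the law of $a\mathbf 1+w$ under $\pi_0$, and $\alpha^1$ the law of $(a+s)\mathbf 1+w$ under $\pi_s$. Their means differ. Since $w\perp\mathbf 1$, the posterior (3.1) reweights $w$ by $e^{\langle\theta,w\rangle-t|w|^2/2}$ in both cases. The two posterior expectations of $g(X_i)$ therefore have the same Taylor polynomial of order $k$.

The optimal prediction is $g^{-1}(\mathbb Eg(X_i))$ [11], and the regret of $z_i$ is $(g(z_i)-\mathbb Eg(X_i))^2$. So the optimal prediction for $\alpha^0$ shows that the laws are twins of order $k$. Apply Lemma 1.■

### B.2 Balanced functions

A median splits the Laplace transform of a posterior into two equal halves. We first study functions that have such a double representation.

Fix a nondecreasing $m:[a,b]\to\mathbb R$, and put

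$$\kappa(s,\theta)=\exp\Big(-\int_s^\theta(m(v)-m(s))\,dv\Big).$$

This kernel increases in $\theta$ up to the value $1$ at $\theta=s$, and then decreases. It is at least $\kappa_0=e^{-(b-a)(m(b)-m(a))}$.

A *left datum* $A$ is a nonnegative, nonincreasing, convex $C^2$ function. A *right datum* $B$ is a nonnegative, nondecreasing, convex $C^2$ function. For such data and $\mu\in L^1[a,b]$, define

$$\begin{aligned}u^-(\theta)&=A(\theta)\kappa(a,\theta)+\int_a^\theta\kappa(s,\theta)\mu(s)\,ds,\\ u^+(\theta)&=B(\theta)\kappa(b,\theta)+\int_\theta^b\kappa(s,\theta)\mu(s)\,ds.\end{aligned}\tag{B.3}$$

We call $u$ *balanced* on $[a,b]$ if $u=u^-=u^+$ for some data and some $\mu\ge0$. In that case $u(a)=A(a)$ and $u(b)=B(b)$.

A balanced function is balanced on every subinterval, with the same $\mu$. Its right datum at a new endpoint $b'$ is

$$B_{b'}(\theta)=B(\theta)\kappa(b,b')e^{(m(b)-m(b'))(\theta-b')}+\int_{b'}^b\kappa(s,b')e^{(m(s)-m(b'))(\theta-b')}\mu(s)\,ds,\tag{B.4}$$

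and the left datum $A_{a'}$ is symmetric.

Differentiating (B.3) gives, almost everywhere,

$$\tfrac12(u^--u^+)'=\mu-K\mu-j,\tag{B.5}$$

where

$$K\mu(\theta)=\tfrac12\int_a^b|\partial_\theta\kappa(s,\theta)|\mu(s)\,ds,\qquad j=\tfrac12\big(B\kappa(b,\cdot)\big)'-\tfrac12\big(A\kappa(a,\cdot)\big)'.$$

Both contributions to $j$ are nonnegative. The operator $K$ is positive and has $L^1$ norm at most $1-\kappa_0$. Thus

$$\mu=\sum_{n\ge0}K^nj\ \ge0\tag{B.6}$$

is the unique density that makes $u^--u^+$ constant.

**Lemma 3**: With the density (B.6), this constant is $F^-(A)-F^+(B)$, where $F^\pm$ are linear, $F^\pm(1)\ge\kappa_0$, and

$$\tfrac12A(a)F^-(1)\le F^-(A)\le A(a)F^-(1),\qquad \tfrac12B(b)F^+(1)\le F^+(B)\le B(b)F^+(1).$$

Moreover, nonzero balanced functions $u,v$ are positive, and for all $\theta,\theta'$,

$$u(\theta)/v(\theta)\le4\,u(\theta')/v(\theta').\tag{B.7}$$

**Proof**: Consider the Markov chain that jumps from $s$ with density $\frac12|\partial_\theta\kappa(s,\theta)|$ on $[a,b]$. It is absorbed at $-\infty$ with probability $\frac12\kappa(s,a)$ and at $+\infty$ with probability $\frac12\kappa(s,b)$.

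The probability of landing above $\theta$ is $\frac12\kappa(s,\theta)$ for $s\le\theta$, and $1-\frac12\kappa(s,\theta)$ for $s>\theta$. This is nondecreasing in $s$. Hence the probability $\phi(s)$ of eventual absorption at $+\infty$ is nondecreasing.

By (B.6), $\int\kappa(s,b)\mu(s)\,ds=2\int\phi j$. Evaluating $u^--u^+$ at $b$ gives $F^-(A)-F^+(B)$ with

$$\begin{aligned}F^-(A)&=A(b)\kappa(a,b)-\int\phi\,\big(A\kappa(a,\cdot)\big)',\\ F^+(B)&=B(a)\kappa(b,a)+\int(1-\phi)\big(B\kappa(b,\cdot)\big)'.\end{aligned}$$

In particular, $F^\pm(1)\ge\kappa_0$.

For $A\ne0$, we have $F^-(A)=A(a)\,\mathbb E\phi(\xi)$, where $\xi\in[a,b]\cup\{+\infty\}$ has survival function $A(\theta)\kappa(a,\theta)/A(a)\le\kappa(a,\theta)$. Monotonicity of $\phi$ gives $\phi(a)\le\mathbb E\phi(\xi)\le F^-(1)$. Conditioning on the first jump gives $\phi(a)=F^-(1)/2$. The bounds for $F^+$ are symmetric.

For a balanced $u$, the value $u(b)$ is therefore within a factor of two of $u(a)F^-(1)/F^+(1)$. Applying this on every subinterval proves positivity and (B.7).■

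The next lemma finds a part that all balanced functions share.

**Lemma 4**: Let $m$ be nondecreasing on $[-4\tau,4\tau]$. There is a function $v$ on $[-\tau,\tau]$ with $v(0)=1$ such that, for every $u$ balanced on $[-4\tau,4\tau]$, the function $u-c_1u(0)v$ is balanced on $[-\tau,\tau]$. The constant $c_1\in(0,1)$ is absolute.

**Proof**: We first find $b\in[\tau,4\tau]$ and a right datum $B^*$ with $B^*(b)=1$, both independent of $u$, such that

$$B_b-c_0u(b)B^*\ \text{ is a right datum on }[-4\tau,b]\tag{B.8}$$

for an absolute $c_0\in(0,1)$.

*Case 1: $\tau(m(2\tau)-m(\tau))<1$.* Take $b=\tau$ and $B^*=1$. Restrict $u$ to $[-4\tau,2\tau]$, and write $B=B_{2\tau}$ and $M=\int_\tau^{2\tau}\mu$.

On $[\tau,2\tau]$ we have $\mu\ge j\ge B'/(2e)$, so $B(2\tau)-B(\tau)\le2eM$. Convexity gives $B(\tau)\le B(-4\tau)+10eM$. Hence

$$u(\tau)\le B(\tau)+M\le B(-4\tau)+29M.$$

By (B.4), $B_\tau(-4\tau)\ge e^{-6}(B(-4\tau)+M)\ge e^{-6}u(\tau)/29$. Since $B_\tau$ is nondecreasing, (B.8) follows.

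*Case 2: $\tau(m(2\tau)-m(\tau))\ge1$.* There are $b\ge\tau$ and $h>0$ with

$$b+3h\le4\tau,\qquad m(b+h)-m(b)\ge1/h,\qquad m(b+2h)-m(b)\le8/h.$$

To find them, start with $b=h=\tau$. If the last inequality fails, some quarter of $[b,b+2h]$ has increment above $2/h$. Take that quarter as the new $[b,b+h]$. This preserves the first two inequalities and halves $h$. The procedure stops because $m$ is bounded.

Restrict $u$ to $[b,b+2h]$. Since $\kappa(b,b+2h)\le e^{-1}$, the inequality $\mu\ge j$ gives

$$\int_b^{b+2h}\mu\ge\tfrac12(1-e^{-1})u(b).$$

Let $J$ be the part of this interval where $m(s)-m(b)\ge1/(2h)$. It contains $[b+h,b+2h]$. From any point of the interval outside $J$, the chain enters $[b+h,b+2h]$ in one step with probability

$$\tfrac12\big(\kappa(s,b+h)-\kappa(s,b+2h)\big)\ge\tfrac12e^{-8}(1-e^{-1/2}).$$

Since $\mu\ge K\mu$, it follows that $\int_J\mu\ge c\,u(b)$.

Take $B^*(\theta)=e^{8(\theta-b)/h}$. For $s\in J$, we have $\kappa(s,b)\ge e^{-16}$ and $w=m(s)-m(b)\in[1/(2h),8/h]$. The function $e^{w(\theta-b)}-B^*(\theta)/256$ and its first two derivatives are then nonnegative for $\theta\le b$. Inserting this in (B.4) proves (B.8).

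*Conclusion.* Reflection gives $a\in[-4\tau,-\tau]$ and a left datum $A^*$ with the corresponding property. By Lemma 3, the data $A^*/F^-(A^*)$ and $B^*/F^+(B^*)$ define a positive balanced function on $[a,b]$. Rescale it to obtain $v$ with $v(0)=1$. Its data are $v(a)A^*$ and $v(b)B^*$.

Put $c_1=c_0/4$. By (B.7), $c_1u(0)v\le c_0u$ at both endpoints. By (B.8) and its reflection, $u-c_1u(0)v$ therefore has valid left and right data. Its two representations agree, so its density is given by (B.6) and is nonnegative.■

**Lemma 5**: There is an absolute $\beta\in(0,1)$ with the following property. If $u,\tilde u$ are balanced for the same $m$ on $[-r,r]$, with $r\ge1$ and $u(0)=\tilde u(0)=1$, then $|\tilde u/u-1|\le Cr^{-\beta}$ on $[-1,1]$.

**Proof**: Put $n=\lfloor\log_4r\rfloor$ and apply Lemma 4 with $\tau=4^{n-1},\dots,1$. Each step subtracts the same function from both. The two remainders are balanced on $[-1,1]$ and equal $(1-c_1)^n$ at zero. By (B.7), each lies between $0$ and $4(1-c_1)^nu$. Their difference is $\tilde u-u$.■

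### B.3 From an approximate median to the mean

In this section regrets refer to absolute error. Let $r\ge2$, and let $\nu$ be a probability on $\mathbb R$ with

$$\int e^{x^2/4}d\nu\le r.\tag{B.9}$$

Put $L(\theta)=\int e^{\theta x}d\nu$ and $\nu_\theta=e^{\theta x}\nu/L(\theta)$. Since $\theta x\le\theta^2+x^2/4$ and $L(\theta)L(-\theta)\ge1$,

$$r^{-1}e^{-\theta^2}\le L(\theta)\le re^{\theta^2}.\tag{B.10}$$

For $|\theta|\le r$ and $|x|>8r$, we have $\theta x\le x^2/4-8r^2$. Hence $\nu_\theta(|x|>8r)\le r^2e^{-7r^2}<1/2$, and all medians of $\nu_\theta$ lie in $[-8r,8r]$.

**Lemma 6**: Assume (B.9). Let $m:[-r,r]\to[-8r,8r]$ be nondecreasing, put $\Phi(\theta)=\int_0^\theta m$, and suppose that

$$\int_{-r}^re(m(\theta);\nu_\theta)\,d\theta\le\eta,\qquad 0<\eta\le1.$$

Then some $u$ balanced for $m$ on $[-r/2,r/2]$ satisfies $|2e^\Phi u-L|\le e^{Cr^2}\eta^{1/3}$ there.

**Proof**: Write $\lesssim$ for inequality up to a factor $e^{Cr^2}$.

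*Step 1: the exact representation.* Let $m_0(s)$ be the smallest median of $\nu_s$. It is nondecreasing, because exponential tilting is stochastically monotone. Let $\nu^s$ consist of the part of $\nu$ below $m_0(s)$, together with enough of the atom at $m_0(s)$ to make $\int e^{sx}d\nu^s=L(s)/2$.

The measures $\nu^s$ increase with $s$. Indeed, while $m_0(s)=z$ is constant, the included mass at $z$ is

$$\tfrac12\nu\{z\}+\tfrac12\int\operatorname{sign}(x-z)e^{s(x-z)}d\nu,$$

which is nondecreasing in $s$.

For $s<s'$ in $[-r,r]$, the measure $\nu^{s'}-\nu^s$ lives on $[m_0(s),m_0(s')]$, and

$$\int e^{sx}d(\nu^{s'}-\nu^s)\le\tfrac32\int|e^{s'x}-e^{sx}|\,d\nu\lesssim s'-s.$$

Thus the total mass of $\nu^s$ is Lipschitz, with derivative $0\le\lambda(s)\lesssim1$. Refining partitions shows that $\nu^{s'}-\nu^s$ is the image under $m_0$ of the density $\lambda$ on $[s,s']$. Consequently, for $-r\le a\le\theta\le b\le r$,

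$$\frac{L(\theta)}2=\int e^{\theta x}d\nu^a+\int_a^\theta e^{\theta m_0(s)}\lambda(s)\,ds=\int e^{\theta x}d(\nu-\nu^b)+\int_\theta^be^{\theta m_0(s)}\lambda(s)\,ds.\tag{B.11}$$

Write $|x-z|=z-x+2(x-z)_+$ on the lower half and $|x-z|=x-z+2(z-x)_+$ on the upper half. The halves have equal tilted mass, so

$$e(z;\nu_s)=\frac2{L(s)}\Big[\int(x-z)_+e^{sx}d\nu^s+\int(z-x)_+e^{sx}d(\nu-\nu^s)\Big].\tag{B.12}$$

*Step 2: comparing $m$ and $m_0$.* Choose $a\in[-r,-r/2]$ and $b\in[r/2,r]$ at which the regret of $m$ is at most $2\eta/r$.

Partition $[-8r,8r]$ into $O(r/\zeta)$ cells of length at most $\zeta=\eta^{1/3}$. The preimage of each cell under $m_0$ is a subinterval of $[a,b]$. Discard its rightmost portion of $\lambda$-mass $\zeta^2$, or all of it if its mass is smaller. The total discarded mass is $\lesssim\zeta$. At each remaining $s$, equation (B.12) gives

$$\zeta^2\big(m(s)-m_0(s)-\zeta\big)_+\lesssim e(m(s);\nu_s).$$

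Integrate against $\lambda$, and argue symmetrically for $m_0-m$. This yields

$$\int_a^b|m-m_0|\,\lambda\lesssim\zeta+\eta/\zeta^2\lesssim\zeta.$$

*Step 3: restoring balance.* In the two expressions of (B.11), replace $m_0$ by $m$. Also replace $x$ by $\min(x,m(a))$ in the integral against $\nu^a$, and by $\max(x,m(b))$ in the integral against $\nu-\nu^b$. Call the results $U^-$ and $U^+$.

The points moved in these two integrals lie in $[-8r,8r]$. By (B.12) at $a$ and $b$, their integrated displacement is $\lesssim\eta$. Together with Step 2, this shows that $|U^\pm-L/2|\lesssim\zeta$ uniformly, and that $(U^\pm-L/2)'$ has $L^1$ norm $\lesssim\zeta$.

The functions $u^\pm=e^{-\Phi}U^\pm$ have the form (B.3), with $\mu(s)=\lambda(s)e^{sm(s)-\Phi(s)}$. Their data are positive multiples of

$$\int e^{-\theta(m(a)-x)_+}d\nu^a\qquad\text{and}\qquad\int e^{\theta(x-m(b))_+}d(\nu-\nu^b).$$

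Since $\kappa_0\ge e^{-32r^2}$, equation (B.5) shows that $\mu$ is within $\lesssim\zeta$ in $L^1$ of the density (B.6). Substituting that density changes $u^\pm$ by $\lesssim\zeta$, and makes their difference a constant of size $\lesssim\zeta$.

By Lemma 3, this constant is cancelled by adding a nonnegative constant $\lesssim\zeta$ to one of the data. By (B.6), the resulting change in $u^\pm$ is again $\lesssim\zeta$. We obtain a balanced function, which we restrict to $[-r/2,r/2]$.■

**Proof of Theorem 3**: By scaling, assume $\sigma=1$. Put $r=\sqrt{\log(1/\varepsilon)/C_1}$ for a large absolute $C_1$. If $r$ is below a large absolute constant, the output $y$ suffices, since its mean squared error per coordinate is at most one. Otherwise, define $(\mathcal Tf)_i(y)$ as follows.

1. Let $m$ be the nondecreasing rearrangement on $[-r,r]$ of $\theta\mapsto\operatorname{clip}_{8r}(f_i(y+\theta\mathbf e_i)-y_i)$. Put $\Phi(\theta)=\int_0^\theta m$.
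2. Let $u_*$ be the balanced function on $[-r,r]$ with constant data $1/F^-(1)$ and $1/F^+(1)$, computed from (B.6).
3. With $h=r^{-\beta/2}$, output
$$y_i+\operatorname{clip}_{2\sqrt{\log r}}\Big(\frac{\Phi(h)+\log u_*(h)-\log u_*(0)}h\Big).$$

These operations preserve measurability in $y$ and in any additional parameter.

Let $p$ be the density of $Y$. Let $\nu$ be the law of $X_i-y_i$ given $Y=y$, with mean $M(y)$ and Laplace transform $L_y$. The law of $X_i-y_i$ given $Y=y+\theta\mathbf e_i$ is then $\nu_\theta$, and

$$p(y+\theta\mathbf e_i)/p(y)=e^{-\theta^2/2}L_y(\theta).$$

Write $\epsilon_i(y)$ for the conditional regret of $f_i(y)$, and put

$$H(y)=\int_{-r}^r\epsilon_i(y+\theta\mathbf e_i)\frac{p(y+\theta\mathbf e_i)}{p(y)}\,d\theta.$$

Then $\mathbb EH(Y)\le2r\varepsilon$. Call $y$ *good* if (B.9) holds and $H(y)\le\sqrt\varepsilon$. Since $\mathbb Ee^{Z_i^2/4}=\sqrt2$, the point $Y$ is good except with probability $C/r$.

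Fix a good $y$. By (B.10), the integrated regret of $f_i$ along the segment is at most $\eta=re^{3r^2/2}\sqrt\varepsilon$. Clipping does not increase it, because the medians lie in $[-8r,8r]$.

Rearrangement does not increase it either. To see this, write

$$e(z;\nu_\theta)=e(-8r;\nu_\theta)+\int_{-8r}^z\big(2\nu_\theta(-\infty,v]-1\big)\,dv.$$

The integrand is nonincreasing in $\theta$. Rearrangement replaces each superlevel set of the prediction by the rightmost interval of the same length, so the claim follows from Fubini's theorem.

Lemma 6 now applies. For large $C_1$, its function $u$ satisfies $|2e^\Phi u/L_y-1|\le1/r$ on $[-1,1]$. Comparing $u$ with $u_*$ by Lemma 5 gives

$$\big|\Phi(h)+\log u_*(h)-\log u_*(0)-\log L_y(h)\big|\le Cr^{-\beta}.$$

By Jensen's inequality, $D(y)=h^{-1}\log L_y(h)-M(y)$ is nonnegative for every $y$. Since $\mathbb EM(Y)=0$, it also gives

$$\mathbb ED(Y)\le h^{-1}\log\mathbb Ee^{-hZ_i}=h/2.$$

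At a good point, $|M(y)|\le2\sqrt{\log r}$ by (B.9). The error of the output there is thus at most

$$\min\big(4\sqrt{\log r},\ Cr^{-\beta}/h+D(y)\big).$$

Good points therefore contribute at most $Cr^{-\beta/2}\sqrt{\log r}$ to the mean squared error.

Elsewhere the error is at most $2\sqrt{\log r}+|M(y)|$, and $\mathbb EM(Y)^4\le3$. By the Cauchy–Schwarz inequality, these points contribute at most $Cr^{-1/2}\log r$. The total is at most $Cr^{-\beta/3}$, which proves (4.2) with $\gamma=\beta/6$.■

### B.4 Lower bounds on the tolerance

**Proof of Theorem 1(c)**: Let $\varepsilon<\sigma_0$. Use $\mathcal Tf_\sigma$, projected onto $[-1,1]^d$, as the drift at time $t=\sigma^{-2}$. With $\delta=(\log(\sigma_0/\varepsilon))^{-\gamma}$, equations (3.2) and (4.2) give

$$\mathrm{KL}(\bar P\,\|\,\hat P)\le\frac d2\int_0^T\min(4,C\delta/t)\,dt\le Cd\sqrt{\delta T}.$$

For $\varepsilon=\exp(-d^{3/\gamma})$ this tends to zero. Apply Pinsker's inequality.■

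**Proof of Theorem 1(b)**: Suppose one denoiser has excess risk at most $\varepsilon$ at all noise levels under two laws $P,Q$ on $\mathcal X^d$. It suffices to show that $\mathrm{TV}(\bar P,\bar Q)\le1/4$. The sampler may then output $\bar Q$ for any $Q$ compatible with the denoiser.

*Step 1: a scalar inequality.* For laws $\nu,\tilde\nu$ on $\mathcal X$, with exponential tilts $\nu_s,\tilde\nu_s$, put

$$\Delta(s)=\min_z\big[e(z;\nu_s)+e(z;\tilde\nu_s)\big],\qquad V(\nu,\tilde\nu)=\sup_se^{-|s|}\Delta(s).$$

The function $\Delta$ is jointly continuous, and it is bounded and Lipschitz in $s$, uniformly over the laws. Because $\mathcal X$ is rational, $\Delta$ is semialgebraic in $(\nu,\tilde\nu,e^s)$. Hence $V$ is continuous and semialgebraic on a compact product of simplices.

If $V=0$, the tilts have a common median for every $s$, namely the larger of their smallest medians. This function has zero excess risk at $\sigma=1$ for the priors proportional to $e^{x^2/2}\nu$ and $e^{x^2/2}\tilde\nu$. Letting $\varepsilon\downarrow0$ in Theorem 3 shows that their posterior means agree almost everywhere. By continuity they agree at zero, so $\nu$ and $\tilde\nu$ have equal means.

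We use the Łojasiewicz inequality [21, Corollary 2.6.7]. It states that if $G,V$ are continuous semialgebraic functions on a compact semialgebraic set, and $V=0$ implies $G=0$, then $|G|^N\le C|V|$ for some integer $N\ge1$.

Apply it with $G$ the difference of the means, and put $R=3N\log d$. If $|G|>d^{-2}$, then $\Delta(s)\ge cd^{-2N}$ at some $|s|\le2N\log d+C$. By the Lipschitz property, for large $d$,

$$\int_{-R}^R\Delta(s)\,ds\ge cd^{-4N}.\tag{B.13}$$

*Step 2: the posterior means rarely differ.* Fix $t\le T$, and take $d$ so large that $R\ge2T$. Let $p,q$ be the densities of $\theta=tX+\sqrt tZ$ under $P,Q$. Put $\omega=\min(p,q)$ and $\ell=\log(p/q)$. By (3.1), $\nabla\ell$ is the difference of the posterior means, so $\|\nabla\ell\|_\infty\le2$. Let

$$E_t=\{\theta:\|\nabla\ell(\theta)\|_\infty>d^{-2}\}.$$

Let $\Delta_i(\theta)$ be the smallest sum of the two posterior regrets in coordinate $i$. The common denoiser gives $\sum_i\int\omega\Delta_i\le2\varepsilon$.

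For $|\theta_i|,|s|\le R$, the Gaussian form of $p$ and $q$ gives

$$\omega(\theta+s\mathbf e_i)\ge e^{-R-3R^2/(2t)}\omega(\theta)\ge e^{-2R^2/t}\omega(\theta).$$

If also $|\partial_i\ell(\theta)|>d^{-2}$, then (B.13) implies

$$\omega(\theta)\le Cd^{4N}e^{2R^2/t}\int_{-R}^R(\omega\Delta_i)(\theta+s\mathbf e_i)\,ds.$$

Integrate, sum over $i$, and bound the events $|\theta_i|>R$ by Gaussian tails. This gives

$$\int_{E_t}\omega\le CRd^{4N}e^{2R^2/t}\varepsilon+2de^{-R^2/(8t)}.\tag{B.14}$$

Now take $\varepsilon=e^{-22R\sqrt d}$ and $t_0=R/(10\sqrt d)$. For large $d$, the right side of (B.14) is at most $e^{-1.1R\sqrt d}$ at $t_0$. It is at most $d^{-2}$ throughout $[t_0,T]$.

*Step 3: the laws are close at time $t_0$.* For $|v|\le2\sqrt d$, let $n_v$ denote $N(t_0v,t_0I)$ and also its density. Convexity of $x\mapsto1/x$ gives

$$\int n_v^2/p\le\mathbb E_Pe^{t_0|v-X|^2}\le e^{9t_0d},$$

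and likewise for $q$. Since $1/\omega\le1/p+1/q$, the Cauchy–Schwarz inequality yields

$$n_v(E_{t_0})^2\le2e^{9t_0d}\int_{E_{t_0}}\omega\le2e^{-0.2R\sqrt d}.$$

Draw $\theta\sim p$ and $\theta'\sim q$ independently. Join them by the arc $\theta\cos\varphi+\theta'\sin\varphi$, for $0\le\varphi\le\pi/2$. The law of each point of the arc is a mixture of such Gaussians $n_v$. The $\ell_1$ norm of its velocity has second moment $O(d^2)$. Integrating $\nabla\ell$ along the arc gives

$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\mathbb E[\ell(\theta)-\ell(\theta')]\le Cd\Big(d^{-2}+\sup_vn_v(E_{t_0})^{1/2}\Big)=O(1/d).$$

*Step 4: they stay close.* Let a fair bit $b$ choose between $P$ and $Q$, and put

$$\mathcal J(t)=I(b;\theta_t)=I(X;\theta_t)-I(X;\theta_t\mid b).$$

Step 3 and convexity of relative entropy give $\mathcal J(t_0)=O(1/d)$.

The I-MMSE identity [20] states that $\frac d{dt}I(X;\theta_t)=\frac12\mathbb E|X-\mathbb E[X\mid\theta_t]|^2$ for square integrable $X$. Apply it with and without conditioning on $b$. For $t\in[t_0,T]$, this gives

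$$\mathcal J'(t)=\frac14\int\frac{pq}{p+q}|\nabla\ell|^2\le\frac14\Big(d^{-3}+4d\int_{E_t}\omega\Big)=O(1/d).$$

Thus $\mathcal J(T)=O(1/d)$. By Pinsker's inequality, $\mathrm{TV}(\bar P,\bar Q)=O(d^{-1/2})$, uniformly in $P$ and $Q$.■

## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[4] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[5] N. Chen et al. WaveGrad: Estimating gradients for waveform generation. ICLR, 2021.

[6] A. Khrapov et al. Improving diffusion models's data-corruption resistance using scheduled pseudo-Huber loss. arXiv preprint, 2024.

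[7] C. Saharia et al. Palette: Image-to-image diffusion models. SIGGRAPH, 2022.

[8] L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66, 1971.

[9] T. Gneiting. Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106, 2011.

[10] P. Holderrieth et al. Generator matching: Generative modeling with arbitrary Markov processes. ICLR, 2025.

[11] H. Tyralis, G. Papacharalampous. Variable transformations in consistent loss functions. arXiv preprint, 2025.

[12] G. Letac, L. Mattner, M. Piccioni. The median of an exponential family and the normal law. *Statist. Probab. Lett.* 133, 2018.

[13] M. Piccioni, B. Kołodziejek, G. Letac. Location and scale behaviour of the quantiles of a natural exponential family. *ESAIM Probab. Stat.* 24, 2020.

[14] L. P. Barnes, A. Dytso, J. Liu, H. V. Poor. $L^1$ estimation: On the optimality of linear estimators. *IEEE Trans. Inform. Theory* 70, 2024.

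[15] L. P. Barnes, A. Dytso. Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864.

[16] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. ICLR, 2023.

[17] A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.

[18] Y. Wu, P. Yang. Polynomial methods in statistical inference: Theory and practice. *Found. Trends Commun. Inf. Theory* 17, 2020.

[19] V. Chernozhukov, I. Fernández-Val, A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 2009.

[20] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

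[22] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
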